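\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{asmp}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Oe}{\mathcal{O}_\varepsilon}
\newcommand{\jx}{\langle\xi\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inter}{int}

\begin{document}

\title[A short proof of uniform stabilization]{A short proof of uniform stabilization for the semilinear wave equation with nonlinear Kelvin--Voigt damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the theorem of Ammari, Cavalcanti and Mansouri on the uniform decay, for bounded sets of data, of a subcritical defocusing wave equation with two dampings. A nonlinear Kelvin--Voigt damping acts outside a compact set $A$, up to the boundary of the domain, and a frictional damping acts near $\partial A$. Microlocal defect measures are replaced by an integration by parts against a travelling wave packet and Plancherel's theorem, and no distinction of cases is needed. The estimate is obtained for every geometric control time at which unique continuation holds for potentials in a suitable space $L^\infty_tL^q_x$. We also prove that this hypothesis is satisfied whenever the time exceeds the diameter of a ball containing $A$.
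\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Description of the problem}
Let $\Omega\subset\R^n$, $n\ge1$, be a smooth bounded domain. We are interested in the long-time behaviour of the real solutions of
\begin{equation}\label{P}
\begin{cases}
\partial_t^2u-\Delta u-\dv\big(a(x)g(\nabla\partial_tu)\big)+\eta(x)\partial_tu+f(u)=0&\text{in }\Omega\times(0,\infty),\\
u=0&\text{on }\partial\Omega\times(0,\infty),\\
u(0)=u_0,\quad\partial_tu(0)=u_1&\text{in }\Omega,
\end{cases}
\end{equation}
in the setting of Ammari, Cavalcanti and Mansouri \cite{ACM}. We write $\Box=\partial_t^2-\Delta$.

\begin{asmp}\label{Af}
The function $f\in C^1(\R)$ and its primitive $F(s)=\int_0^sf$ satisfy
\[
f(0)=0,\qquad |f'(s)|\le k_0(1+|s|)^{p-1},\qquad 0\le F(s)\le f(s)s,
\]
where $p\ge1$ and $(n-2)p<n$.
\end{asmp}

Since $(n-2)(p-1)<2$, we can fix a finite exponent $q>\max\{n,2\}$ with $(n-2)(p-1)q<2n$.

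\begin{asmp}\label{Ag}
We have $g(s_1,\dots,s_n)=(g_1(s_1),\dots,g_n(s_n))$, where each $g_i$ is continuous and nondecreasing, $sg_i(s)>0$ for $s\ne0$, and $ms^2\le sg_i(s)\le Ms^2$ for $|s|\ge1$, with $0<m\le M$.
\end{asmp}

\begin{asmp}\label{Aa}
The coefficient $a\in L^\infty(\Omega)$ vanishes on a compact set $A\subset\Omega$ with nonempty interior, and is continuous and positive on $\overline\Omega\setminus A$. We put $\omega=\Omega\setminus A$.
\end{asmp}

\begin{asmp}\label{Aeta}
The coefficient $\eta\in C(\overline\Omega)$ is nonnegative, and $\eta\ge\eta_0>0$ on $\Oe=\{x\in\Omega:\dist(x,\partial A)<\varepsilon\}$ for some $\varepsilon>0$.
\end{asmp}

\begin{asmp}\label{AGCC}
The number $T_0>0$ is a geometric control time: every ray meets $\overline\Omega\setminus A$ before time $T_0$. Equivalently, $A$ contains no segment of length $T_0$.
\end{asmp}

\begin{asmp}\label{AUC}
Let $V\in L^\infty(0,T_0;L^q(\Omega))$. If $w\in C([0,T_0];L^2(\Omega))\cap C^1([0,T_0];H^{-1}(\Omega))$ solves $\Box w+Vw=0$ in $\Omega\times(0,T_0)$ and vanishes on $\omega\times(0,T_0)$, then $w=0$.
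\end{asmp}

Let $\rho$ be the radius of the smallest closed ball containing $A$. We prove in the Appendix that \emph{Assumptions \ref{AGCC} and \ref{AUC} hold for every $T_0>2\rho$}. They are therefore restrictions only if one wants a shorter time.

\begin{remark}\label{compare}
These are the hypotheses of \cite{ACM}, without those that we do not need (on $f''$ and on the smoothness and connectedness of $A$), and with two points made precise.

(a) We take $A$ to be the whole zero set of $a$ in $\overline\Omega$, so that $a>0$ on $\partial\Omega$. This is used tacitly in \cite{ACM}, and uniform decay can fail without it (Remark \ref{boundary}).

(b) In \cite{ACM}, unique continuation is postulated for every $T>0$ and for bounded $V$. It is then applied to limits taken on $(0,T)$, $T\ge T_0$, with $V=f'(u)$, which is not shown to be bounded. On short intervals the property is false, because a free wave starting inside $A$ needs time to reach $\omega$. Assumption \ref{AUC} states it in the form in which it is applied. Bounded potentials suffice for our proof if $n\le3$ or $p=1$ (Remark \ref{bounded}). In the remaining case, namely $T_0\le2\rho$, $n\ge4$ and $p>1$, we have to assume it for unbounded potentials, as the argument of \cite{ACM} does.
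\end{remark}

\subsection{Previous results and methodology}
For frictional damping, the role of the geometric control condition was established by Bardos, Lebeau and Rauch \cite{BLR}. Semilinear equations were treated by compactness and uniqueness by Zuazua \cite{Z} and by Dehman, Lebeau and Zuazua \cite{DLZ}. Tebou \cite{Te} gave constructive proofs, which rely on the Carleman estimates of \cite{DZZ,Ru} and on the geometric conditions that these require. For time-dependent potentials, geometric control does not in general imply unique continuation, by the recent examples of \cite{LLZZ,FLL}.

A localized Kelvin--Voigt damping need not give exponential decay when its coefficient jumps \cite{LL}. Astudillo Rojas et al.\ \cite{AR} used an auxiliary friction near the interface, together with microlocal defect measures, to study \eqref{P} with linear $g$. The nonlinear feedback was treated in \cite[Theorem 3.1]{ACM}, which is the result proved again here.

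The proof in \cite{ACM} establishes an observability inequality by contradiction. It takes limits of a sequence of solutions and of its normalization, and identifies them in three separate cases. It then attaches a defect measure \cite{G} to the velocities and invokes the theorems on the localization and the propagation of its support.

We work throughout with the single function $w=\chi\partial_tu$, where $\chi$ is a cut-off supported inside $A$. It has three useful properties.
\begin{enumerate}
\item Together with the damping terms, it controls the energy (Lemma \ref{reduction}).
\item It vanishes identically outside $A$. Hence its Wronskian with a travelling wave packet is zero once the packet has left $A$. Integrating the derivative of this Wronskian gives the high-frequency estimate (Lemma \ref{packet}), with no pseudodifferential calculus.
\item It solves a \emph{linear} equation, with potential $f'(u)$, whose form is unchanged by normalization. So one passage to the limit is enough (Lemma \ref{observability}).
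\end{enumerate}

Several ingredients are borrowed. The equation for $\partial_tu$ and the compactness--uniqueness scheme are classical \cite{Z}, and the use of the friction to work inside $A$ comes from \cite{AR,ACM}. The equipartition of energy and the final convexity argument are as in \cite{ACM}; the latter is due to Lasiecka and Tataru \cite{LT}. The wave packet transform goes back to C\'ordoba and Fefferman \cite{CF}, and its relation to Sobolev norms is standard \cite{Gr}. Testing a solution against a beam is Ralston's approach to the propagation of singularities \cite{Ra}, and rigidly transported packets appear in Smith \cite{Sm}. Estimates like that of Lemma \ref{packet} are well known from microlocal analysis, and the uniqueness result of the Appendix is of the type proved in \cite{Ru,DZZ}, with the classical weight. Our contribution is the short route, all of whose steps are proved below.

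Section \ref{S2} recalls the notion of solution. Section \ref{S3} contains the theorem and its proof under Assumptions \ref{Af}--\ref{AUC}. The Appendix deals only with the hypotheses.

\section{Well-posedness of the problem}\label{S2}

Functions on $\Omega$ are extended by zero. We write $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_s$ for the norm of $H^s=H^s(\R^n)$. Put $\gamma=n/q$, so that $\gamma<\min\{1,n/2\}$. The inequalities of H\"older and Sobolev give, by duality,
\begin{equation}\label{product}
\|Vv\|_{s-\gamma}\le C\|V\|_{L^q}\|v\|_s,\qquad0\le s\le\gamma.
\end{equation}
By Rellich's theorem and the choice of $q$,
\begin{equation}\label{Nem}
v_k\rightharpoonup v\ \text{ in }H^1_0(\Omega)\quad\Longrightarrow\quad f'(v_k)\to f'(v)\ \text{ in }L^q(\Omega).
\end{equation}
In particular $f'$ maps bounded subsets of $H_0^1(\Omega)$ to bounded subsets of $L^q(\Omega)$. By \eqref{product}, $f:H^1_0(\Omega)\to L^2(\Omega)$ is then Lipschitz on bounded sets. The energy
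\[
E_u(t)=\frac12\|\partial_tu(t)\|^2+\frac12\|\nabla u(t)\|^2+\int_\Omega F(u(t))\,dx
\]
is a continuous function of $(u(t),\partial_tu(t))\in\mathcal H=H_0^1(\Omega)\times L^2(\Omega)$.

Solutions are constructed in the usual way. The map $Bv=-\dv(ag(\nabla v))+\eta v$ is continuous and monotone from $H_0^1(\Omega)$ to $H^{-1}(\Omega)$. Hence $\mathcal A(u,v)=(-v,-\Delta u+Bv)$, defined for those $u,v\in H_0^1(\Omega)$ for which $-\Delta u+Bv\in L^2(\Omega)$, is monotone in $\mathcal H$. It is maximal, since $I-\Delta+B$ is onto by the Minty--Browder theorem. Its domain is dense, since for each $v$ the admissible $u$ form a translate of $H^2(\Omega)\cap H_0^1(\Omega)$.

We use the following standard result \cite[Theorem 7.2]{CEL}. If $\mathcal A$ is maximal monotone in a Hilbert space, $\mathcal A0=0$, and $\mathcal F$ is Lipschitz on bounded sets, then for $U(0)\in D(\mathcal A)$ the equation $U'+\mathcal AU=\mathcal F(U)$ has a unique maximal solution that is locally Lipschitz in time, and this solution is global if it stays bounded. With $\mathcal F(u,v)=(0,-f(u))$ we obtain the \emph{regular solutions} of \eqref{P}. For them $\partial_tu\in L^\infty_{\rm loc}H_0^1(\Omega)$ and $\partial_t^2u\in L^\infty_{\rm loc}L^2(\Omega)$, and testing with $\partial_tu$ gives
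\begin{equation}\label{energy}
E_u(0)-E_u(t)=\int_0^t\!\!\int_\Omega\big(a\,g(\nabla\partial_tu)\cdot\nabla\partial_tu+\eta|\partial_tu|^2\big).
\end{equation}
So their energy is nonincreasing and they are global. By monotonicity and Gronwall's lemma, they depend in a Lipschitz way on bounded data, on bounded time intervals. The \emph{mild solution} with data in $\mathcal H$ is the limit in $\mathcal H$, locally uniformly in time, of the regular solutions with approximating data.

\section{Uniform decay for problem \eqref{P}}\label{S3}

From now on $T=T_0$ and $Q=\Omega\times(0,T)$. We abbreviate $L^r(0,T;H^s)$ to $L^rH^s$ and $C([0,T];H^s)$ to $CH^s$.

Following \cite{LT}, let $h_i$ be continuous, concave, strictly increasing functions on $[0,\infty)$ with $h_i(0)=0$ and
\begin{equation}\label{h}
s^2+g_i(s)^2\le h_i(sg_i(s))\qquad\text{for }|s|<1.
\end{equation}
Put $b=1+\|a\|_\infty$, $\mu=(1+m^{-1}+M)/(b|Q|)$ and $\hat h(r)=\sum_ih_i(r/|Q|)$. For $L>0$ define\footnote{Formulas \eqref{h} and \eqref{z} correct two misprints in the definitions of \cite{ACM}. They are the formulas used in the proof given there.}
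\begin{equation}\label{z}
z(r)=(\mu I+\hat h)^{-1}(Lr),\qquad\mathcal R=I-(I+z)^{-1}.
\end{equation}

\begin{thm}\label{main}
Let Assumptions \ref{Af}--\ref{Aeta} hold, and let $T_0$ satisfy Assumptions \ref{AGCC} and \ref{AUC}, as every $T_0>2\rho$ does. For each $R>0$ there is $L>0$ such that every mild solution of \eqref{P} with $E_u(0)<R$ satisfies
\[
E_u(t)\le S\Big(\frac t{T_0}-1\Big)\qquad\text{for all }t>T_0,
\]
where $S'+\mathcal R(S)=0$ and $S(0)=E_u(0)$. Moreover, $S(t)\to0$ as $t\to\infty$.
\end{thm}

Fix $\chi\in C_c^\infty(\inter A)$ equal to $1$ near the compact set $A\setminus\Oe$. Then $\supp\nabla\chi\subset\Oe$. For a regular solution put
\[
\D(u)=\int_Q\Big(a|\nabla\partial_tu|^2+a|g(\nabla\partial_tu)|^2+\eta|\partial_tu|^2\Big).
\]
We first reduce the problem to an estimate of $\chi\partial_tu$.

\begin{lemma}\label{reduction}
There is $C$ such that $E_u(0)\le C\big(\D(u)+\int_Q|\chi\partial_tu|^2\big)$ for all regular solutions.
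\end{lemma}

\begin{proof}
Let $\zeta\in C^\infty(\R^n)$ vanish near $A$ and equal $1$ near $\{\dist(\cdot,A)\ge\varepsilon\}$. Then $a$ has a positive lower bound on $\overline\Omega\cap\supp\zeta$, and $\eta\ge\eta_0$ on $\Omega\cap\supp\nabla\zeta$. Poincar\'e's inequality for $\zeta\partial_tu\in H_0^1(\Omega)$ therefore gives $\int_Q|\zeta\partial_tu|^2\le C\D(u)$. At each point of $\Omega$ we have $\chi=1$, $\zeta=1$ or $\eta\ge\eta_0$, so
\begin{equation}\label{outside}
\int_Q|(1-\chi)\partial_tu|^2\le C\D(u).
\end{equation}
Thus $\int_Q|\partial_tu|^2\le CX$, where $X=\D(u)+\int_Q|\chi\partial_tu|^2$. Testing \eqref{P} with $\theta u$, where $\theta(t)=t(T-t)$, we get
\begin{align*}
\int_Q\theta\big(|\nabla u|^2+f(u)u\big)
&=\int_Q\Big(\theta|\partial_tu|^2+(\theta'-\theta\eta)u\,\partial_tu-\theta a\,g(\nabla\partial_tu)\cdot\nabla u\Big)\\
&\le CX+C\sqrt{XE_u(0)}.
\end{align*}
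Since $F(u)\le f(u)u$, a bound of the same form holds for $\int_0^T\theta E_u\,dt$, and hence for $E_u(T)$. By \eqref{energy}, $E_u(0)\le E_u(T)+\D(u)\le CX+C\sqrt{XE_u(0)}$. Young's inequality finishes the proof.
\end{proof}

The next lemma takes the place of the microlocal analysis. In this section we need only the case $s=0$.

\begin{lemma}\label{packet}
Let Assumption \ref{AGCC} hold and let $0\le s\le1$. Suppose that $w\in CL^2\cap C^1H^{-1}$ and $G_1\in CL^2$ vanish for $x\notin A$, that $G_0\in L^1H^{-1}$, and that $\Box w=G_0+\partial_tG_1$ in $\R^n\times(0,T)$. Then
\[
\|w\|_{L^\infty H^s}\le C\big(\|w\|_{L^\infty H^{s-1}}+\|G_0\|_{L^1H^{s-1}}+\|G_1\|_{L^1H^s}\big),
\]
with $C=C(A,T)$. In particular, the left side is finite if the right side is.
\end{lemma}

\begin{proof}
By Assumption \ref{AGCC} and the compactness of $A$, there is $\delta>0$ such that every segment of length $T$ has a point at distance more than $\delta$ from $A$. Fix a nonzero $\psi\in C_c^\infty(\{|x|<\delta\})$. For $v\in H^{-1}$ and $y,\xi\in\R^n$ set
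\[
W_\alpha v(y,\xi)=\int v(x)\,(\partial^\alpha\psi)(x-y)\,e^{-i(x-y)\cdot\xi}\,dx,\qquad
\W v=\sum_{|\alpha|\le2}|W_\alpha v|,
\]
where integrals in $x$ denote distributional pairings. The Fourier transform of $W_\alpha v(\cdot,\xi)$ is $\xi'\mapsto\hat v(\xi')\,\widehat{\partial^\alpha\psi}(\xi-\xi')$. Let $\jx=1+|\xi|$. The ratio $\jx/\langle\xi'\rangle$ and its inverse are at most $\langle\xi-\xi'\rangle$, so Plancherel's theorem gives, for $|r|\le1$,
\begin{equation}\label{Planch}
C^{-1}\|v\|_r\le\|\jx^rW_0v\|_{L^2(\R^{2n})}\le\|\jx^r\W v\|_{L^2(\R^{2n})}\le C\|v\|_r,
\end{equation}
infinite values being allowed.

Fix $t_0\in[0,T]$, $y\in\R^n$ and $\xi\ne0$. For $\nu=\pm\xi/|\xi|$ consider the ray $y_\nu(t)=y+(t-t_0)\nu$, and define a packet and its Wronskian with $w$ by
\[
\Phi_\nu(x,t)=\psi(x-y_\nu(t))\,e^{-i(x-y_\nu(t))\cdot\xi},\qquad
J_\nu(t)=\int\big((\partial_tw-G_1)\Phi_\nu-w\,\partial_t\Phi_\nu\big)\,dx.
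\]
By the equation, $J_\nu$ is absolutely continuous and
\[
J_\nu'=\int\big(G_0\Phi_\nu-G_1\partial_t\Phi_\nu-w\,\Box\Phi_\nu\big)\,dx.
\]
We have $\partial_t\Phi_\nu=-\nu\cdot\nabla\Phi_\nu$, and so $\Box\Phi_\nu=((\nu\cdot\nabla)^2-\Delta)\Phi_\nu$. The last operator differentiates only in directions orthogonal to $\xi$. It therefore acts on $\psi$ alone and produces no power of $|\xi|$. Moreover, at some time in $[0,T]$ the support of $\Phi_\nu$ is disjoint from $A$, and at that time $J_\nu=0$. Hence
\begin{equation}\label{J}
|J_\nu(t_0)|\le C\int_0^T\Big(\W G_0(t)+\jx\W G_1(t)+\W w(t)\Big)(y_\nu(t),\xi)\,dt.
\end{equation}
At time $t_0$ the two packets coincide and have opposite time derivatives. Thus, for $\nu=\xi/|\xi|$,
\[
J_{-\nu}(t_0)-J_\nu(t_0)=2\int w(x,t_0)\,\big(i|\xi|\psi-\nu\cdot\nabla\psi\big)(x-y)\,e^{-i(x-y)\cdot\xi}\,dx,
\]
which implies
\[
\jx\,|W_0w(t_0)|(y,\xi)\le\W w(t_0)(y,\xi)+|J_\nu(t_0)|+|J_{-\nu}(t_0)|.
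\]
Insert \eqref{J}, multiply by $\jx^{s-1}$ and take the norm in $L^2(dy\,d\xi)$. For fixed $t$ and $\xi$ the map $y\mapsto y_\nu(t)$ is a translation, so Minkowski's inequality and \eqref{Planch} give
\[
\|w(t_0)\|_s\le C\|w(t_0)\|_{s-1}+C\int_0^T\big(\|G_0\|_{s-1}+\|G_1\|_s+\|w\|_{s-1}\big)\,dt.\qedhere
\]
\end{proof}

We can now prove the observability inequality.

\begin{lemma}\label{observability}
Under Assumptions \ref{Af}--\ref{AUC}, for each $R>0$ there is $C_R>0$ such that $E_u(0)\le C_R\D(u)$ for all regular solutions with $E_u(0)<R$.
\end{lemma}

\begin{proof}
Otherwise there are regular solutions $u_k$ such that $\sigma_k=\sqrt{E_{u_k}(0)}\in(0,\sqrt R)$ and $\D(u_k)/\sigma_k^2\to0$. Put $w_k=\chi\partial_tu_k/\sigma_k$. By Lemma \ref{reduction}, we reach a contradiction if we show that $w_k\to0$ in $L^2(Q)$.

In the interior of $A$ the equation reads $\Box u_k+\eta\partial_tu_k+f(u_k)=0$. Differentiating in time and multiplying by $\chi/\sigma_k$, we find in $\R^n\times(0,T)$
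\begin{equation}\label{wk}
\Box w_k=-f'(u_k)w_k+r_k-\partial_t(\eta w_k),\qquad
r_k=\frac{\partial_tu_k\,\Delta\chi-2\dv(\partial_tu_k\nabla\chi)}{\sigma_k}.
\end{equation}
Since $\eta\ge\eta_0$ on $\supp\nabla\chi$,
\begin{equation}\label{small}
\|r_k\|^2_{L^2H^{-1}}+\|\eta w_k\|^2_{L^2L^2}\le C\D(u_k)/\sigma_k^2\to0.
\end{equation}

The pair $(u_k,\partial_tu_k)$ is bounded in $L^\infty(0,T;\mathcal H)$, and $w_k$ is bounded in $L^\infty L^2$. As $\|f(u_k)\|\le C\sigma_k$, the derivative $\partial_tw_k=\chi(\Delta u_k-f(u_k))/\sigma_k-\eta w_k$ is bounded in $L^\infty H^{-1}$. By the theorems of Rellich and Ascoli, along a subsequence,
\[
u_k\to u\ \text{ in }CL^2,\qquad w_k\to w\ \text{ in }CH^{-1}.
\]
For each $t$ it follows that $u_k(t)\rightharpoonup u(t)$ in $H_0^1(\Omega)$ and $w_k(t)\rightharpoonup w(t)$ in $L^2$. Let $V=f'(u)\in L^\infty(0,T;L^q(\Omega))$. By \eqref{product} and \eqref{Nem}, the products $f'(u_k(t))w_k(t)$ are uniformly bounded in $H^{-\gamma}$ and converge weakly there to $V(t)w(t)$. They are supported in $A$ and $\gamma<1$, so they converge strongly in $H^{-1}$. By dominated convergence,
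\begin{equation}\label{potential}
f'(u_k)w_k\to Vw\quad\text{in }L^1H^{-1}.
\end{equation}

Thus $\Box w+Vw=0$, and $w$ vanishes for $x\notin A$. Since $w\in L^\infty L^2$ and $\partial_tw,\Box w\in L^\infty H^{-1}$, Duhamel's formula shows that $w\in CL^2\cap C^1H^{-1}$. Assumption \ref{AUC} gives $w=0$. Now apply Lemma \ref{packet} to \eqref{wk}, with $s=0$, $G_0=r_k-f'(u_k)w_k$ and $G_1=-\eta w_k$. By \eqref{small} and \eqref{potential} we obtain $w_k\to0$ in $L^\infty L^2$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
What remains is the argument of \cite{LT}. Let $u$ be a regular solution with $E_u(0)<R$, and let $d=E_u(0)-E_u(T)$. By Assumption \ref{Ag} and \eqref{h},
\[
s^2+g_i(s)^2\le(m^{-1}+M)\,sg_i(s)+h_i(sg_i(s))\qquad\text{for all }s\in\R.
\]
By concavity, $ah_i(r)\le bh_i(ar/b)\le bh_i(ar)$ for $r\ge0$. So \eqref{energy} and Jensen's inequality give
\[
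\D(u)\le(1+m^{-1}+M)d+b|Q|\hat h(d)=b|Q|\,(\mu I+\hat h)(d).
\]
Take $L=(C_Rb|Q|)^{-1}$. Lemma \ref{observability} yields $z(E_u(T))\le d$, that is, $(I+z)(E_u(T))\le E_u(0)$. Applying this to the time translates of $u$, we get
\begin{equation}\label{step}
E_u((j+1)T)\le(I-\mathcal R)(E_u(jT)),\qquad j=0,1,2,\dots
\end{equation}
By approximation, \eqref{step} and the monotonicity of the energy also hold for mild solutions with $E_u(0)<R$.

Both $I-\mathcal R=(I+z)^{-1}$ and $\mathcal R=z\circ(I+z)^{-1}$ are strictly increasing and vanish at $0$. Hence $\mathcal R$ is Lipschitz, and $S$ is well defined and decreases to $0$. Also
\[
S(j+1)=S(j)-\int_j^{j+1}\mathcal R(S(t))\,dt\ge(I-\mathcal R)(S(j)).
\]
By \eqref{step} and induction, $E_u(jT)\le S(j)$. For $t>T$ and $j=\lfloor t/T\rfloor$ we conclude that $E_u(t)\le S(j)\le S(t/T-1)$.
\end{proof}

\section{Appendix: On the assumptions}

\begin{prp}\label{UC}
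Assumptions \ref{AGCC} and \ref{AUC} hold for every $T_0>2\rho$.
\end{prp}

\begin{proof}
The first holds because $A$ has diameter at most $2\rho$. For the second, let $V$ and $w$ be as in Assumption \ref{AUC}.

\emph{Step 1: $w$ has finite energy.} Suppose that $w\in L^\infty H^s$ with $0\le s\le\gamma$. Then $\Box w\in L^\infty H^{s-\gamma}$ by \eqref{product}, and Lemma \ref{packet} gives $w\in L^\infty H^{s+1-\gamma}$. Starting from $s=0$, we can take $s=\gamma$ after finitely many steps. So $w\in L^\infty H^1$ and $\Box w\in L^\infty L^2$. Then $\partial_t^2w\in L^\infty H^{-1}$, and $\partial_tw\in L^2L^2$ by interpolation. Duhamel's formula, started at a time when $(w,\partial_tw)\in H^1\times L^2$, gives $w\in CH^1\cap C^1L^2$.

\emph{Step 2: a weighted inequality.} Translate the variables so that the time interval is $(-T/2,T/2)$ and $A\subset\{|x|\le\rho\}$. Choose $\beta\in(0,1)$ with $\beta T^2>4\rho^2$, and let $\varphi=(|x|^2-\beta t^2)/2$. For $\lambda\ge1$,
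\[
P:=e^{\lambda\varphi}\,\Box\,e^{-\lambda\varphi}=\Box+2\lambda Y-\lambda^2\kappa,
\]
where $Y=\beta t\partial_t+x\cdot\nabla+(n+\beta)/2$ and $\kappa=|x|^2-\beta^2t^2$. From here on, norms and inner products are taken on $\R^{n+1}$. Let $\delta>0$ and let $v\in C_c^\infty(\{\varphi>\delta\})$ be real. The operator $Y$ is antisymmetric, and integration by parts gives
\[
(\Box v,Yv)=\|\nabla v\|^2-\beta\|\partial_tv\|^2,\qquad
(\kappa v,Yv)=-\int(|x|^2-\beta^3t^2)v^2.
\]
With $c=(1+\beta)/2$ it follows that
\[
(Pv,Yv-cv)=\frac{1-\beta}2\|\nabla_{x,t}v\|^2+2\lambda\|Yv\|^2+\lambda^2\int(|x|^2-\beta^3t^2+c\kappa)v^2.
\]
The last integral is at least $2\delta\|v\|^2$, and the left side is at most $\|Pv\|(\|Yv\|+\|v\|)$. By Young's inequality,
\begin{equation}\label{Carleman}
\sqrt\lambda\,\|v\|_{H^1}\le C_\delta\|Pv\|.
\end{equation}
By mollification, \eqref{Carleman} holds for all $v\in H^1$ with compact support in $\{\varphi>\delta\}$ and $\Box v\in L^2$.

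\emph{Step 3: conclusion.} Let $\theta\in C^\infty(\R)$ vanish on $(-\infty,2\delta]$ and equal $1$ on $[3\delta,\infty)$. Since $\varphi<0$ on $A\times\{\pm T/2\}$, we may apply \eqref{Carleman} to $v=e^{\lambda\varphi}\theta(\varphi)w$, extended by zero. We have
\[
Pv=-Vv+e^{\lambda\varphi}[\Box,\theta(\varphi)]w.
\]
Here $\|Vv\|\le C\|v\|_{H^1}$ by \eqref{product}, and $[\Box,\theta(\varphi)]w$ is a fixed $L^2$ function supported in $\{\varphi\le3\delta\}$. So $\|v\|\le Ce^{3\lambda\delta}$ for all large $\lambda$, which forces $w=0$ on $\{\varphi>3\delta\}$. As $\delta$ is arbitrary, $w$ vanishes near every point $(x,0)$ with $x\ne0$. The $L^2$ functions $w(0)$ and $\partial_tw(0)$ are therefore zero. The energy inequality for $\Box$, together with \eqref{product} and Gronwall's lemma, gives $w=0$.
\end{proof}

\begin{remark}\label{bounded}
If $p=1$ or $n\le3$, Theorem \ref{main} needs Assumption \ref{AUC} only for bounded $V$, because the potential $f'(u)$ in the proof of Lemma \ref{observability} is then bounded. This is clear for $p=1$. Let $n\le3$, and pass to a subsequence with $\sigma_k\to\sigma\ge0$. Since $\D(u_k)\to0$, we have $\Box u+f(u)=0$ in $Q$, and $\partial_tu=\sigma w$ by \eqref{outside}. Step 1 above is valid for any control time, and shows that $\partial_t^2u\in L^\infty L^2$. Hence $\Delta u\in L^\infty(0,T;L^2(\Omega))$, and $u\in L^\infty(0,T;H^2(\Omega))\subset L^\infty(Q)$.
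\end{remark}

\begin{remark}\label{boundary}
The positivity of $a$ on $\partial\Omega$ cannot be dropped. Let $\Omega$ be the unit disc, $f=0$, $g(s)=s$, and let $\eta$ vanish near $\partial\Omega$. Let $e_k$ be the $L^2$-normalized whispering gallery eigenfunctions of the Dirichlet Laplacian, with frequencies $\lambda_k\to\infty$. It is classical that they tend to $0$ in $H^1$ on compact subsets of $\Omega$. Choose $r_k\uparrow1$ so slowly that $\|e_k\|_{H^1(|x|<r_k)}\to0$. Choose $a$ smooth and positive in $\omega$, with $a\le\lambda_k^{-3}$ on $\{|x|\ge r_k\}$. Then $\langle Be_k,e_k\rangle\to0$.

Let $u$ and $u^0$ be the damped and the undamped solutions with data $(0,e_k)$. The energy identity for $u-u^0$ gives $\int_0^t\langle B\partial_tu,\partial_tu-\partial_tu^0\rangle\le0$. By \eqref{energy} and the Cauchy--Schwarz inequality, $E_u(0)-E_u(t)\le t\langle Be_k,e_k\rangle$. Since $E_u(0)=1/2$ for every $k$, the decay is not uniform.
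\end{remark}

\end{document}
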